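# A Short Proof of the Primal-Dual Guarantee for the Survivable Network Design Problem in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a hypergraph with nonnegative hyperedge costs and an integer requirement $r(S)\ge 0$ for each vertex set $S$, we seek a cheapest set of hyperedges that crosses every $S$ at least $r(S)$ times. Suppose that $r$ is weakly supermodular and that the minimal violated sets are computable in polynomial time. Zhao, Nagamochi and Ibaraki proved that a primal-dual algorithm then has performance guarantee $d_{\max}\mathcal H(r_{\max})$. Here $d_{\max}$ is the largest size of a hyperedge of positive cost, $r_{\max}$ is the largest requirement, and $\mathcal H$ is the harmonic function. We give a short, self-contained proof of their theorem. The laminar witness family and the counting argument on its tree are both replaced by one induction that deletes a hyperedge at a time.

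**Keywords:** approximation algorithm, primal-dual method, survivable network design problem, uncrossable family, hypergraph

## 1 Introduction

Given a graph with nonnegative edge costs, the survivable network design problem (SNDP) asks for a cheapest subgraph with $r_{st}$ edge-disjoint $s,t$-paths for all pairs $s,t$. Williamson et al. [9] approximated it by raising the connectivity in phases and running a primal-dual algorithm in each phase. Goemans et al. [4] let each phase treat only the cuts of largest deficiency, and obtained the guarantee $2\mathcal H(r_{\max})$, where $\mathcal H(i)=\sum_{j=1}^i 1/j$. Jain [6] later reached factor 2 by iterative rounding.

Zhao, Nagamochi and Ibaraki [10] studied the problem in hypergraphs (SNDPHG). They proved the guarantee $d_{\max}\mathcal H(r_{\max})$ for every weakly supermodular requirement function whose minimal violated sets can be computed in polynomial time. For the SNDPHG itself, factor $d_{\max}$ follows from a reduction to element connectivity [11] and iterative rounding [2]; see [1]. That route solves linear programs. Our subject is the combinatorial algorithm of [10] and its general theorem.

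The difficulty in that theorem is one inequality: in a minimal cover, the minimal violated sets have average degree at most $d_{\max}$. The proof in [10] follows [9]. It selects for each hyperedge a *witness set* covered by that hyperedge alone, uncrosses the witness sets into a laminar family, and bounds degrees in the tree of this family. A further count with auxiliary directed edges handles hyperedges that meet many violated sets.

For graphs, the shortest proof we know is Nutov's [8, Lemmas 7 and 8], which also applies to the wider class of semi-uncrossable families. It obtains a laminar witness family by an extremal choice and a case analysis. It then removes a leaf of this family inductively, repairing the family as it goes. Garg and Kumar [3] give another proof for graphs, by distributing tokens on the tree of the sets grown by the algorithm.

In this paper we prove the theorem of [10] for the same algorithm, with the same guarantee and running time, and use no laminar family or tree. Removing a leaf is the idea we share with [8]. Two observations make the laminar family unnecessary.

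- The sets covered exactly once form an uncrossable family, so a minimal one is split by none of the others. It therefore meets only one hyperedge of the cover, and can serve as the leaf.
- The inequality holds for any disjoint sets such that each violated set contains one of them and splits none. They need not be violated themselves. If we also leave one hyperedge at each set uncounted, the statement passes to the smaller instance with nothing to repair.

The resulting argument is Lemma 3. It works directly for hyperedges of any size, and it is our only contribution. The other steps come from [4, 9, 10], and we include their proofs.

Section 2 sets up the problem and Section 3 recalls the algorithm. Section 4 proves the guarantee, and Section 5 applies it to the SNDPHG.

## 2 Definitions and Formulation

Let $(V,E)$ be a hypergraph with $n$ vertices, $m$ hyperedges and costs $c_e\ge0$. We regard a hyperedge as a vertex set, and allow parallel hyperedges. Let $d_{\max}$ be the largest size of a hyperedge of positive cost, or 1 if there is none.

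A set $S\subseteq V$ *splits* a set $X$ if $X$ has a vertex in $S$ and a vertex outside $S$. A hyperedge *covers* $S$ if $S$ splits it. For $B\subseteq E$, let $\delta_B(S)$ be the set of hyperedges of $B$ that cover $S$. Given $r:2^V\to\mathbb Z_{\ge0}$, the problem is

$$
\text{(IP)}\qquad \min\sum_{e\in E}c_ex_e\quad\text{s.t.}\quad x(\delta_E(S))\ge r(S)\ \ (S\subseteq V),\qquad x\in\{0,1\}^E,
$$

where $x(B)=\sum_{e\in B}x_e$. (The equivalent formulation in [10] represents each hyperedge by a non-terminal vertex of a bipartite graph.) Let $\mathrm{opt}_{LP}$ be the optimum when $0\le x_e\le1$ replaces integrality. We take $r_{\max}=\max_S r(S)$ as given. We assume $r(\emptyset)=r(V)=0$ and $r_{\max}\le m$, since (IP) is otherwise infeasible.

The two *corner pairs* of $X,Y\subseteq V$ are $(X\cap Y,X\cup Y)$ and $(X-Y,Y-X)$. Each corner pair $(X',Y')$ satisfies

$$
|\delta_B(X')|+|\delta_B(Y')|\le|\delta_B(X)|+|\delta_B(Y)|. \tag{1}
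$$

Indeed, a hyperedge covering one of $X',Y'$ covers one of $X,Y$, and a hyperedge covering both $X'$ and $Y'$ covers both $X$ and $Y$.

**Condition 1** The function $r$ is *weakly supermodular*: any $X,Y\subseteq V$ have a corner pair with $r(X)+r(Y)\le r(X')+r(Y')$.

A family $\mathcal F$ of nonempty subsets of $V$ is *uncrossable* if, for any two members, both sets of some corner pair are members. The inclusion-minimal members of $\mathcal F$ are its *cores*. We write $\mathcal F^B$ for the family of members covered by no hyperedge of $B$. The set $B$ is a *cover* of $\mathcal F$ if $\mathcal F^B$ is empty, and a *minimal cover* if no proper subset of $B$ is also a cover.

## 3 The Primal-Dual Algorithm

The algorithm maintains a set $J$ of bought hyperedges, initially empty. The *deficiency* of $S$ is $r(S)-|\delta_J(S)|$. The phases are indexed by $k=r_{\max},\dots,1$, and all deficiencies are at most $k$ when phase $k$ starts. The phase finds a cover $A_k\subseteq E-J$ of

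$$
\mathcal V_k=\{S\subseteq V : r(S)-|\delta_J(S)|=k\}
$$

and adds it to $J$. All deficiencies are then at most $k-1$, so $J$ is feasible after phase 1.

**Lemma 1** *Assume Condition 1, and let $\mathcal F$ be any uncrossable family.*

(i) *The family $\mathcal V_k$ is uncrossable.*

(ii) *If $|\delta_B(S)|\ge q$ for all $S\in\mathcal F$, then the members with $|\delta_B(S)|=q$ form an uncrossable family. In particular, $\mathcal F^B$ is uncrossable for every $B$.*

(iii) *No member of $\mathcal F$ splits a core. In particular, the cores are disjoint.*

**Proof.** (i) For $X,Y\in\mathcal V_k$, take the corner pair given by Condition 1. By (1), its two deficiencies sum to at least $2k$, so both equal $k$.

(ii) For two such members, take a corner pair in $\mathcal F$. By (1), its two values of $|\delta_B|$ sum to at most $2q$, so both equal $q$.

(iii) If a member $S$ splits a core $C$, then $C\cap S$ and $C-S$ are proper subsets of $C$. One of them is a member, a contradiction. $\Box$

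The cores of $\mathcal V_k^A$ are the *minimal violated sets* with respect to $A$.

**Condition 2** In each phase $k$ and for each $A\subseteq E-J$, the cores of $\mathcal V_k^A$ can be computed in polynomial time, say $\theta$.

**Table 1:** Phase $k$ of the algorithm of [10].

| Step | Action |
|---|---|
| 1 | $A\leftarrow\emptyset$, $\bar c\leftarrow c$, $j\leftarrow0$ |
| 2 | WHILE $A$ is not a cover of $\mathcal V_k$, repeat steps 3–7 |
| 3 | $j\leftarrow j+1$, and $\mathcal C_j\leftarrow$ the cores of $\mathcal V_k^A$ |
| 4 | IF no hyperedge of $E-J$ covers some one set $C\in\mathcal C_j$, THEN HALT |
| 5 | for $e\in E-J$, let $a_j(e)$ be the number of sets in $\mathcal C_j$ that $e$ covers |
| 6 | $\varepsilon_j\leftarrow\min\{\bar c_e/a_j(e) : a_j(e)>0\}$, and let $e_j$ attain this minimum |
| 7 | $\bar c_e\leftarrow\bar c_e-\varepsilon_ja_j(e)$ for all $e\in E-J$, and $A\leftarrow A\cup\{e_j\}$ |
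| 8 | FOR $l=j$ DOWN TO 1: IF $A-\{e_l\}$ is a cover of $\mathcal V_k$, THEN delete $e_l$ from $A$ |
| 9 | output $A$ as $A_k$ |

If step 4 halts, then $|\delta_E(C)|=|\delta_J(C)|<r(C)$, so (IP) is infeasible. Iteration $j$ raises the dual variable of each set in $\mathcal C_j$ by $\varepsilon_j$, and we write $Y_k=\sum_j\varepsilon_j|\mathcal C_j|$ for the total. The reduced costs $\bar c_e$ stay nonnegative, and that of a chosen hyperedge is zero. Hence

$$
\sum_j\varepsilon_ja_j(e)\le c_e\quad(e\in E-J),\qquad\text{with equality for }e\in A_k. \tag{2}
$$

A phase chooses at most $m$ hyperedges and computes cores $O(m)$ times. Since the cores are disjoint, the rest of an iteration takes $O(nm)$ time. The whole algorithm thus takes $O(r_{\max}m(\theta+nm))$ time.

## 4 Proof of Performance Guarantee

**Lemma 2** *Under Condition 1, the output of phase $k$ satisfies $\sum_{e\in A_k}c_e\le d_{\max}Y_k$.*

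We first derive the main theorem from this bound.

**Theorem 1** ([10]) *Assume Conditions 1 and 2. In $O(r_{\max}m(\theta+nm))$ time, the algorithm either detects that* (IP) *is infeasible or returns a feasible solution of cost at most $d_{\max}\mathcal H(r_{\max})\,\mathrm{opt}_{LP}$. In particular, it is a $d_{\max}\mathcal H(r_{\max})$-approximation algorithm for* (IP).

**Proof.** Only the cost bound remains. Let $x$ be an optimal fractional solution, and consider phase $k$. Since $x_e\le1$, every $C\in\mathcal V_k$ has $x(\delta_{E-J}(C))\ge r(C)-|\delta_J(C)|=k$. By (2),

$$
\mathrm{opt}_{LP}\ge\sum_{e\in E-J}x_e\sum_j\varepsilon_ja_j(e)=\sum_j\varepsilon_j\sum_{C\in\mathcal C_j}x(\delta_{E-J}(C))\ge kY_k .
$$

By Lemma 2, $A_k$ costs at most $(d_{\max}/k)\,\mathrm{opt}_{LP}$. Now sum over $k$. $\Box$

Lemma 2 rests on the following count.

**Lemma 3** *Let $B$ be a minimal cover of an uncrossable family $\mathcal F$, let $d\ge1$, and let $\mathcal C$ be a family of disjoint nonempty vertex sets. Suppose that*

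(a) *every member of $\mathcal F$ contains a set of $\mathcal C$ and splits none, and*

(b) *every hyperedge of $B$ that covers a set of $\mathcal C$ has size at most $d$.*

*Then $\sum_{C\in\mathcal C}|\delta_B(C)|\le d\,|\mathcal C|$.*

**Proof.** Put

$$
\varphi(B,\mathcal C)=\sum_{C\in\mathcal C}\max\{|\delta_B(C)|-1,\,0\}.
$$

It suffices to prove $\varphi(B,\mathcal C)\le(d-1)|\mathcal C|$. We use induction on $|B|$, the case $B=\emptyset$ being trivial.

By minimality, each hyperedge of $B$ is the only one covering some member of $\mathcal F$. We may therefore discard all members covered more than once. The family stays uncrossable by Lemma 1(ii), and $B$ stays a minimal cover.

Let $W$ be a core of this smaller family $\mathcal F$, and let $e$ be the one hyperedge of $B$ covering it. *No other $f\in B$ meets $W$.* Otherwise $f\subseteq W$, and a member covered by $f$ would split $W$, contrary to Lemma 1(iii). So the sets of $\mathcal C$ inside $W$ contribute nothing to $\varphi$. By (a) there is at least one such set, and the remaining sets, which we call $\mathcal C'$, are disjoint from $W$.

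The set $B'=B-\{e\}$ is a minimal cover of the uncrossable family $\mathcal F'=\mathcal F^{\{e\}}$.

*Case 1: $e$ covers no set of $\mathcal C'$.* Then $\varphi(B,\mathcal C)=\varphi(B',\mathcal C)$, and we apply induction to $B',\mathcal F',\mathcal C$.

*Case 2: $e$ covers some $C_0\in\mathcal C'$.* Let $S\in\mathcal F'$. If $S$ misses $W$, it contains a set of $\mathcal C'$ by (a). If $S$ meets $W$, it contains $W$ by Lemma 1(iii). It then meets $e$, so it contains $e$; it then meets $C_0$, so it contains $C_0$. Thus (a) holds for $\mathcal F'$ and $\mathcal C'$. Since $e$ has a vertex in $W$, it covers at most $d-1$ sets of $\mathcal C'$. By induction,

$$
\varphi(B,\mathcal C)\le\varphi(B',\mathcal C')+d-1\le(d-1)(|\mathcal C'|+1)\le(d-1)|\mathcal C|.\qquad\Box
$$

**Proof of Lemma 2.** By (2),

$$
\sum_{e\in A_k}c_e=\sum_j\varepsilon_j\sum_{C\in\mathcal C_j}|\delta_{A_k}(C)|.
$$

So it suffices to bound the inner sum by $d_{\max}|\mathcal C_j|$ whenever $\varepsilon_j>0$. Let $P=\{e_1,\dots,e_{j-1}\}$ and $B=A_k-P$. Then $B$ is a cover of the uncrossable family $\mathcal V_k^P$, whose cores are $\mathcal C_j$.

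This cover is minimal. When step 8 kept a hyperedge $e\in B$, the current set $A$ contained $P\cup B$, and $A-\{e\}$ left a member of $\mathcal V_k$ uncovered. That member lies in $\mathcal V_k^P$ and is not covered by $B-\{e\}$.

Hypothesis (a) of Lemma 3 holds for $\mathcal C_j$ by Lemma 1(iii). Hypothesis (b) holds with $d=d_{\max}$, because a hyperedge $e\in B$ covering a set of $\mathcal C_j$ has $c_e\ge\varepsilon_j>0$ by (2). Finally $\delta_{A_k}(C)=\delta_B(C)$ for $C\in\mathcal C_j$, so Lemma 3 gives the bound. $\Box$

## 5 Survivable Network Design Problem in Hypergraphs

In the SNDPHG we are given integers $r_{st}=r_{ts}\ge0$. We seek a cheapest $F\subseteq E$ containing $r_{st}$ hyperedge-disjoint $s,t$-paths for all distinct $s,t\in V$. We check, as in [10], that Theorem 1 applies.

For $F\subseteq E$, form Lawler's network [7]. Its nodes are the vertices of $V$ and two nodes $e^-,e^+$ for each $e\in F$. It has an arc $(e^-,e^+)$ of capacity 1, and arcs $(v,e^-)$ and $(e^+,v)$ of infinite capacity for $v\in e$. The maximum $s,t$-flow value $\lambda_{st}$ is the maximum number of hyperedge-disjoint $s,t$-paths in $F$.

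A cut $Z$ with $Z\cap V=S$ has capacity at least $|\delta_F(S)|$, with equality for

$$
Z=S\cup\{e^-:e\cap S\ne\emptyset\}\cup\{e^+:e\subseteq S\}.
$$

By the max-flow min-cut theorem, $\lambda_{st}=\min\{|\delta_F(S)| : s\in S,\ t\notin S\}$. Let $S_{st}$ be the set of vertices of $V$ reachable from $s$ in the residual network of a maximum flow. It attains this minimum and lies in every set that does.

Thus the SNDPHG is (IP) with $r(S)=\max\{r_{st}:s\in S,\ t\notin S\}$ and $r(\emptyset)=r(V)=0$.

For Condition 1, note that $r(S)=r(V-S)$ and $r(S\cup T)\le\max\{r(S),r(T)\}$. Replacing $X$ or $Y$ by its complement therefore leaves the condition unchanged. So we may assume that $X\cap Y$ has the least requirement among $X\cap Y$, $X-Y$, $Y-X$ and $V-(X\cup Y)$. Then $r(X)\le r(X-Y)$ and $r(Y)\le r(Y-X)$, as needed.

Condition 2 follows from the next lemma.

**Lemma 4** *In phase $k$, let $A\subseteq E-J$ and $F=J\cup A$. The cores of $\mathcal V_k^A$ are the minimal sets among the $S_{st}$ with $r_{st}-\lambda_{st}=k$.*

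**Proof.** We have $r(S)-|\delta_F(S)|\le k$ for all $S$, with equality exactly on $\mathcal V_k^A$. Taking $S=S_{st}$ shows that $r_{st}-\lambda_{st}\le k$, and that $S_{st}\in\mathcal V_k^A$ when equality holds.

Conversely, let $S\in\mathcal V_k^A$, and choose $s\in S$ and $t\notin S$ with $r_{st}=r(S)$. Then

$$
k=r_{st}-|\delta_F(S)|\le r_{st}-\lambda_{st}\le k.
$$

Hence $r_{st}-\lambda_{st}=k$ and $S_{st}\subseteq S$. $\Box$

A maximum flow in a network with $p$ nodes can be found in $O(p^3)$ time [5]. So all the candidates $S_{st}$ are found in $O(n^2(n+m)^3)$ time. To extract the cores in $O(n^3)$ time, scan the candidates by increasing size and keep each one that is disjoint from those already kept. Theorem 1 now gives the following.

**Theorem 2** ([10]) *The SNDPHG has a $d_{\max}\mathcal H(r_{\max})$-approximation algorithm with running time $O(r_{\max}mn^2(n+m)^3)$.* $\Box$

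## 6 Remark

Taking $\mathcal C$ to consist of singletons turns Lemma 3 into a statement about vertices. Let $B$ be a minimal cover of a nonempty uncrossable family, with hyperedges of size at most $d$. Then *every* vertex set that meets all members of the family has average degree at most $d$ in $B$.

The constant $d$ in Lemma 3 cannot be lowered for any $d\ge2$, in agreement with the tightness noted in [10]. Let $\mathcal F=\mathcal C$ consist of the singletons of $u_1,\dots,u_q,v_1,\dots,v_{d-1}$. The $q$ hyperedges $\{u_i,v_1,\dots,v_{d-1}\}$ form a minimal cover. Its average degree is $dq/(q+d-1)$, which tends to $d$ as $q$ grows.

## References

[1] C. Chekuri and T. Rukkanchanunt, A note on iterated rounding for the survivable network design problem, *Proc. SOSA 2018*, 2:1–2:10; arXiv:1608.02515.

[2] L. Fleischer, K. Jain and D. P. Williamson, Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems, *J. Comput. Syst. Sci.* 72 (2006), 838–867.

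[3] N. Garg and N. Kumar, Dual half-integrality for uncrossable cut cover and its application to maximum half-integral flow, arXiv:2007.14156 (2020).

[4] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos and D. P. Williamson, Improved approximation algorithms for network design problems, *Proc. SODA 1994*, 223–232.

[5] A. V. Goldberg and R. E. Tarjan, A new approach to the maximum-flow problem, *J. ACM* 35 (1988), 921–940.

[6] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica* 21 (2001), 39–60.

[7] E. L. Lawler, Cutsets and partitions of hypergraphs, *Networks* 3 (1973), 275–285.

[8] Z. Nutov, Extending the primal-dual 2-approximation algorithm beyond uncrossable set families, arXiv:2307.08270 (2023).

[9] D. P. Williamson, M. X. Goemans, M. Mihail and V. V. Vazirani, A primal-dual approximation algorithm for generalized Steiner network problems, *Combinatorica* 15 (1995), 435–454.

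[10] L. Zhao, H. Nagamochi and T. Ibaraki, A primal-dual approximation algorithm for the survivable network design problem in hypergraphs, *RIMS Kôkyûroku* 1205 (2001), 7–12. Journal version: *Discrete Appl. Math.* 126 (2003), 275–289.

[11] L. Zhao, H. Nagamochi and T. Ibaraki, A note on approximating the survivable network design problem in hypergraphs, *IEICE Trans. Inf. Syst.* E85-D (2002), 322–326.
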